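\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of Root-$n$ Consistency for Generalized Average Treatment Effects using Kernel Optimal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Optimal Matching (KOM) estimates a generalized average treatment effect (GATE) with weights that minimize a worst-case conditional mean squared error. The main theorem of Kallus and Santacatterina (2019) states that this estimator is root-$n$ consistent. We make two contributions. First, we give a short, self-contained proof, which reads the rate off the first-order condition for the weights. It covers given and variable target weights under the original moment conditions, as well as bounded target weights that depend arbitrarily on the covariates and assignments, to which the original argument does not apply. Second, we show by two examples that the original statement becomes false if it is read as allowing every data-dependent target. Under that reading we prove that consistency still holds.
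\end{abstract}

\section{Introduction}

Many causal questions concern the average effect of a treatment over a chosen group: the study sample, the treated, a separate target sample, or the units for which the two arms overlap. \citet{KS}, henceforth KS, write all of these as a Generalized Average Treatment Effect (GATE), indexed by target weights $V_{1:n}$. They estimate it by Kernel Optimal Matching (KOM) \citep{Kallus20}, and their Theorem 3.3 states that the error is $O_p(1/\sqrt n)$.

The proofs of this result and its close relatives that we know of compare the optimal weights with inverse probability weights (IPW). KS construct generalized IPW weights and normalize them to make them feasible. They then bound the resulting imbalance by symmetrization, with a separate analysis of the normalization error. Section~\ref{related} of the Supplementary Material discusses this work and the sources of the ideas we use.

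In this paper we work directly with the optimal weights. Their first-order condition expresses the optimal value as a $V$-weighted sum of a single function. On the arm being weighted, the positive part of this function is a multiple of the weights themselves. Positivity lets us pass from the target to the arm, and the optimal value then bounds itself. This approach has three advantages. First, there is no competing feasible solution to construct or normalize. Second, when the summands are independent, as the proof of KS requires, the only probabilistic tools are additivity of variance and Markov's inequality. Third, one lemma with a proof of a few lines extends the argument to targets that depend on the whole assignment vector, such as fitted overlap weights.

Section~\ref{gate} gives the notation and assumptions. Section~\ref{kom} states the theorem and explains which readings of the original statement are true. Section~\ref{conclusion} concludes. All proofs are in Section~\ref{proofs}, and none uses a result of KS.

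\section{Generalized Average Treatment Effect}\label{gate}

Consider $n$ independent and identically distributed units. Unit $i$ has confounders $X_i$, potential outcomes $Y_i(0),Y_i(1)$, a study indicator $S_i$ and a treatment indicator $T_i$. We observe $Y_i=Y_i(T_i)$ when $S_i=1$. Let $A_{ti}=S_i\I[T_i=t]$ indicate membership of arm $t\in\{0,1\}$, and let $H_{1:n}=(X_{1:n},T_{1:n},S_{1:n})$. Write $g_t(X_i)$ and $\sigma_t^2(X_i)$ for the mean and variance of $Y_i(t)$ given $X_i$ and $S_i=1$. The GATE and its weighted estimator are
\[
\tau_V=\frac1n\sum_{i=1}^nV_i\bigl(g_1(X_i)-g_0(X_i)\bigr),
\qquad
\hat\tau_W=\frac1n\sum_{i=1}^n(A_{1i}-A_{0i})W_iY_i .
\]
The first three assumptions below are Assumptions 2.1--2.5 of KS.

\begin{assumption}[Ignorability]\label{ign}
$Y_i(t)$ is independent of $T_i$ given $X_i$ and $S_i=1$, and independent of $S_i$ given $X_i$.
\end{assumption}

\begin{assumption}[Positivity]\label{pos}
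For some $\eta>0$ and both $t$, we have $e_t(X_i):=\Prb(A_{ti}=1\mid X_i)\ge\eta$.
\end{assumption}

\begin{assumption}[Honest weights]\label{hon}
Given $H_{1:n}$, the vector $V_{1:n}$ is independent of the potential outcomes.
\end{assumption}

\begin{assumption}[Scale]\label{scale}
$V_i\ge0$ for all $i$, and $\sum_iV_i=n+O_p(\sqrt n)$.
\end{assumption}

The last assumption fixes a convention. KS use nonnegative target weights, scaled to total $n$ in some places and to total $1$ in others. The scale above is forced: if $Y_i(1)=1$ and $Y_i(0)=0$, then KOM returns $1$, while $\tau_V=\frac1n\sum_iV_i$.

\section{Kernel Optimal Matching for estimating GATE}\label{kom}

We recall the optimization problem (Section~\ref{min}), state the consistency results (Section~\ref{cons}), and examine their hypotheses (Section~\ref{limits}).

\subsection{Minimizing the worst-case CMSE}\label{min}

Let $\K_t$ be a positive semidefinite kernel and $\|\cdot\|_t$ the norm of its reproducing kernel Hilbert space. Put $\|g\|^2=\|g_0\|_0^2+\|g_1\|_1^2$. For fixed $\lambda_0,\lambda_1>0$, the worst-case conditional mean squared error (CMSE) criterion of KS is $\mathfrak C(W,V)=(Q_0+Q_1)/n^2$, where
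\begin{equation}\label{Q}
Q_t=\Bigl\|\sum_i(V_i-A_{ti}W_i)\K_t(X_i,\cdot)\Bigr\|_t^2+\lambda_t\sum_iA_{ti}W_i^2 .
\end{equation}
The KOM weights $W^*$ minimize $\mathfrak C(\cdot,V)$ over
\[
\mathcal W=\Bigl\{W\ge0:\ \sum_iA_{0i}W_i=\sum_iA_{1i}W_i=n\Bigr\}.
\]
The problem separates over the two arms, and on each arm it is strictly convex. We disregard the event that an arm is empty, whose probability is at most $2(1-\eta)^n$. Positive penalties are needed, here as in the proof of KS: with no penalty and a constant kernel, it is optimal to put all of an arm's weight on one unit.

KS call $V$ \emph{fixed} when its entries are given numbers. They call it \emph{variable} when $\mathfrak C$ is minimized jointly over $W\in\mathcal W$ and $V$ in a compact set $\mathcal V\subset\{V\ge0:\sum_iV_i=n\}$. In that case we take the minimizer to be a measurable function of $H_{1:n}$.

\subsection{Consistency}\label{cons}

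One condition lets us treat these cases together. It limits the size of $V$ and leaves its dependence on $H_{1:n}$ otherwise free.

\begin{assumption}[Envelope]\label{env}
$V_i\le\rho\,b_i$ for all $i$, where $0\le\rho=O_p(1)$, each $b_i\ge0$ is a function of $(X_{1:n},T_i,S_i)$, and
\[
\sum_i\E\bigl[b_i^2\{1+\K_t(X_i,X_i)\}\bigr]=O(n),\qquad t=0,1.
\]
The function defining $b_i$ may vary with $i$ and $n$.
\end{assumption}

The next lemma is needed only when $V$ is not proportional to $b$. We write $x^+=\max(x,0)$.

\begin{lemma}\label{lem}
Let $z_1,\dots,z_n$ be fixed vectors in a real Hilbert space, and let $\xi_1,\dots,\xi_n$ be independent, with mean zero and finite variance. Then
\[
\E\sup_{\|\theta\|\le1}\sum_i\xi_i\ip{\theta}{z_i}^+\le\Bigl(\sum_i\E[\xi_i^2]\,\|z_i\|^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{theorem}\label{thm}
Under Assumptions \ref{ign}--\ref{scale} and \ref{env}, $\mathfrak C(W^*,V)=O_p(1/n)$. If moreover $\|g\|<\infty$ and $\sigma_t\le\bar\sigma$, then
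\[
\hat\tau_{W^*}-\tau_V=O_p(1/\sqrt n).
\]
\end{theorem}

The regularity conditions in Theorem 3.3 of KS are
\begin{equation}\label{ks}
\|g\|<\infty,\qquad \sigma_t\le\bar\sigma,\qquad \E[\K_t(X_i,X_i)]<\infty,\qquad \sup_{n,i}\E[V_i^2]<\infty .
\end{equation}
We have made the last bound explicitly uniform, since otherwise the target could be a single unit. Their theorem now follows by choosing the envelope.

\begin{corollary}\label{cor}
Under Assumptions \ref{ign}--\ref{scale} and \eqref{ks}, $\hat\tau_{W^*}-\tau_V=O_p(1/\sqrt n)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $V$ is a given, nonrandom vector.
\item[(b)] $V$ depends on $H_{1:n}$ in any way, and $\max_iV_i=O_p(1)$.
\item[(c)] The kernels are bounded, and either each $V_i$ is a function of $(X_{1:n},T_i,S_i)$, or $V_i=nv_i/\sum_jv_j$ with $v_i=v(X_i,T_i,S_i)\ge0$ and $0<\E[v_i^2]<\infty$.
\item[(d)] $V$ is variable, and $\mathcal V$ is nonrandom.
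\end{enumerate}
\end{corollary}

Cases (a) and (d) are the fixed and variable cases of KS. Case (c) is the setting of their proof, which invokes bounded kernels and treats the summands as independent. Case (b) covers every $V_i=nv_i/\sum_jv_j$ with $0\le v_i\le1$ and $n/\sum_jv_j=O_p(1)$, that is, every target retaining a nonvanishing share of the sample. This includes the effects on the study sample, on the treated and on a target sample. It also includes overlap and truncated weights, with true or fitted propensities, and the optimal subsample (KOSATE) of KS. Their optimally weighted effect (KOWATE) falls under (d), and the proof shows that it needs no moment condition on $V$.

\subsection{Can the envelope be dropped?}\label{limits}

The statement of KS can also be read as claiming the rate for every honest $V$ that satisfies \eqref{ks}. That claim is false, although consistency survives.

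\begin{proposition}\label{prop}
Under Assumptions \ref{ign}--\ref{scale} and \eqref{ks} alone:
\begin{enumerate}
\item[(i)] $\hat\tau_{W^*}-\tau_V=o_p(1)$;
\item[(ii)] the root-$n$ rate can fail with an unbounded kernel, even if $V_i\propto v(X_i)$;
\item[(iii)] the root-$n$ rate can fail with a bounded kernel, if $V$ depends on all of $H_{1:n}$.
\end{enumerate}
\end{proposition}

Thus neither restriction in case (c) can simply be deleted. The proposition plays no part in the proof of the theorem.

\section{Conclusion}\label{conclusion}

We derived the root-$n$ consistency of KOM for GATE from the first-order condition of its quadratic program. The target enters only through its total and an upper bound, so a single argument handles given, estimated and optimized targets. One remaining question is whether, for bounded kernels, a moment of $V_i$ of order higher than two can replace the envelope.

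\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Introduction - Additional results}

\subsection{Related work}\label{related}

Root-$n$ rates for kernel balancing weights were obtained by \citet{Kallus18,Kallus20} and \citet{WC}. The shortest account of the comparison argument that we know is in \citet[Section 1.1]{HMZ}. It treats unconstrained weights and a target determined by each unit's own covariates and treatment, and it cites symmetrization and contraction for the bound on the imbalance. KS carry the comparison over to GATE with weights in $\mathcal W$. Our comments concern the arXiv version of their paper; we have not checked them against the journal version \citep{KS22}.

The comparison of KS can break down when $V$ depends on the whole assignment vector. Put every unit in the study, and let $V$ be uniform on the treated when their number is odd and uniform on the controls when it is even. Corollary~\ref{cor}(b) applies. However, when that number is even, the generalized IPW weights in Lemma 2.1 of KS vanish on the entire treated arm and cannot be normalized.

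Our ingredients have the following sources. The positive-part form of quadratically penalized nonnegative weights is known from duality \citep[Theorem 2]{Martinet}. The split of a dual objective into an inverse-probability term and a mean-zero term appears in \citet[Section 3.2]{BFHZ}. The multipliers $u_i$ below are weights in the sense of \citet{HT}, applied to the envelope. Lemma~\ref{lem} is a variant of the contraction principle \citep[Theorem 4.12]{LT}, proved in the usual way, one coordinate at a time \citep[see also][]{MZ}. Monotonicity of $x^+$ makes symmetry unnecessary, and we claim no novelty for the lemma. Step 4 below is the bias--variance decomposition of \citet{Kallus20} and KS. Our contribution is the self-bounding inequality \eqref{self} with its use of an envelope, together with Proposition~\ref{prop}.

\section{Omitted proofs}\label{proofs}

\subsection{Proof of Lemma \ref{lem}}

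We may restrict $\theta$ to the unit ball of the span of the $z_i$, which is compact. We remove the positive parts one at a time. Fix $i$ and condition on $(\xi_j)_{j\ne i}$. The other terms add up to a continuous function $a(\theta)$; let $\theta_0$ maximize it. The difference $d(\theta)=\ip{\theta}{z_i}^+-\ip{\theta_0}{z_i}^+$ lies between $0$ and $\ip{\theta-\theta_0}{z_i}$, so
\begin{align*}
a(\theta)+\xi_id(\theta)
&\le\max\{a(\theta_0),\ a(\theta)+\xi_i\ip{\theta-\theta_0}{z_i}\}\\
&\le\sup_{\theta'}\{a(\theta')+\xi_i\ip{\theta'-\theta_0}{z_i}\}.
\end{align*}
Take the supremum over $\theta$ and average over $\xi_i$. The terms containing $\theta_0$ have mean zero, so removing the $i$-th positive part does not decrease the expected supremum. After $n$ removals we reach $\E\|\sum_i\xi_iz_i\|$. Its square is at most $\E\|\sum_i\xi_iz_i\|^2=\sum_i\E[\xi_i^2]\|z_i\|^2$. \qed

\subsection{Proof of Theorem \ref{thm}}

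Fix an arm and drop the index $t$. Put
\[
k_i=\K(X_i,\cdot),\qquad w_i=A_iW_i^*,\qquad f=\sum_i(V_i-w_i)k_i ,
\]
so that the optimal value of \eqref{Q} is $Q=\|f\|^2+\lambda\|w\|_2^2>0$.

\paragraph{Step 1: the first-order condition.}
For a unit in the arm, the derivative of \eqref{Q} in its weight is $2(\lambda w_i-f(X_i))$. Let $2c$ be the smallest of these derivatives. Only units attaining it carry weight, since otherwise moving weight to one of them would lower the objective. Hence $h_i=f(X_i)+c$ satisfies
\begin{equation}\label{foc}
A_ih_i^+=\lambda w_i .
\end{equation}
In particular $\lambda w_i^2=w_ih_i$. Since $\|f\|^2=\sum_i(V_i-w_i)f(X_i)$ and $\sum_iw_i=n$,
\begin{equation}\label{value}
Q=\sum_iV_if(X_i)+nc=\sum_iV_ih_i+c\Bigl(n-\sum_iV_i\Bigr).
\end{equation}
Write $h_i=\ip{\theta}{z_i}$, where $\theta=(f,c)$ and $z_i=(k_i,1)$. Solving the first equality for $c$ and using $\|f\|\le\sqrt Q$ gives
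\begin{equation}\label{theta}
\|\theta\|\le\|f\|+|c|\le m\sqrt Q+Q/n,\qquad m=1+\frac1n\sum_iV_i\|k_i\| .
\end{equation}

\paragraph{Step 2: the optimal value bounds itself.}
Define
\[
u_i=\frac{A_i\,\E[b_i\mid X_{1:n}]}{e(X_i)},\qquad
\xi_i=b_i-u_i,\qquad
R=\sup_{\|\theta'\|\le1}\sum_i\xi_i\ip{\theta'}{z_i}^+ .
\]
Since $0\le V_i\le\rho(u_i+\xi_i)$ and $u$ vanishes off the arm, \eqref{foc} gives
\begin{equation}\label{transfer}
\sum_iV_ih_i\le\rho\sum_iu_ih_i^++\rho\sum_i\xi_ih_i^+
\le\rho\lambda\sum_iu_iw_i+\rho R\|\theta\| .
\end{equation}
Let $\alpha=\rho\sqrt\lambda\,\|u\|_2$ and $\beta=\rho R+|n-\sum_iV_i|$. By \eqref{value}, \eqref{transfer} and Cauchy--Schwarz, $Q\le\alpha\sqrt Q+\beta\|\theta\|$. Inserting \eqref{theta} and dividing by $\sqrt Q$, we obtain
\begin{equation}\label{self}
(1-\beta/n)\sqrt Q\le\alpha+m\beta .
\end{equation}

\paragraph{Step 3: second moments.}
Let $B=\sum_ib_i^2\|z_i\|^2$, so that $\E B=O(n)$ by Assumption~\ref{env}. Given $X_{1:n}$, the $\xi_i$ are independent with mean zero. Also $\E[u_i^2\mid X_{1:n}]\le\E[b_i^2\mid X_{1:n}]/\eta$ and $\xi_i^2\le b_i^2+u_i^2$. Applying Lemma~\ref{lem} conditionally on $X_{1:n}$ for the middle bound, we get
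\[
\E\|u\|_2^2\le\E B/\eta,\qquad \E R\le\sqrt{2\E B/\eta},\qquad m\le1+\rho\sqrt{B/n}.
\]
As $R\ge0$, Markov's inequality and Assumption~\ref{scale} give $\alpha,\beta=O_p(\sqrt n)$ and $m=O_p(1)$. So \eqref{self} yields $Q=O_p(n)$ in each arm, which is the first claim.

\paragraph{Step 4: the estimation error.}
We have $n(\hat\tau_{W^*}-\tau_V)=Z_1-Z_0$, where, in the notation of arm $t$,
\[
Z_t=\sum_iw_iY_i-\sum_iV_ig_t(X_i)=-\ip{f}{g_t}+\sum_iw_i\bigl(Y_i(t)-g_t(X_i)\bigr).
\]
Given $(H_{1:n},V)$, both $f$ and $w$ are fixed. By Assumptions \ref{ign} and \ref{hon}, the residuals in the arm are then independent, with mean zero and variance at most $\bar\sigma^2$. Hence
\begin{equation}\label{cmse}
\E[Z_t^2\mid H_{1:n},V]\le CQ,\qquad C=\max\{\|g_t\|_t^2,\ \bar\sigma^2/\lambda\}.
\end{equation}
By the conditional Markov inequality, $\Prb(|Z_t|>x\sqrt n)\le\Prb(Q>xn)+C/x$ for all $x>0$. Thus $Z_t=O_p(\sqrt n)$. \qed

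\medskip\noindent
\emph{Remark.} If $V_i=\rho b_i$, omit the positive parts in \eqref{transfer} and in the definition of $R$. Then $R=\|\sum_i\xi_iz_i\|$, and additivity of variance replaces Lemma~\ref{lem}. Cases (a), (c) and (d) of Corollary~\ref{cor} need only this version.

\subsection{Proof of Corollary \ref{cor}}

In (a) and the first part of (c), take $b=V$ and $\rho=1$. In (b), take $b_i=1$ and $\rho=\max_iV_i$. In the second part of (c), take $b_i=v_i$ and $\rho=n/\sum_jv_j$, which tends to $1/\E[v_1]$.

In (d), let $V^0$ be a point of $\mathcal V$ of least Euclidean norm. It is nonrandom and $\|V^0\|_2^2\le\E\|V\|_2^2=O(n)$, so it is its own envelope. (For KOWATE, $\mathcal V$ is the whole simplex and $V^0=(1,\dots,1)$.) By joint optimality and Theorem~\ref{thm},
\[
\mathfrak C(W^*,V)\le\min_{W\in\mathcal W}\mathfrak C(W,V^0)=O_p(1/n).
\]
Step 4 does not use the envelope, so it gives the conclusion. \qed

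\subsection{Proof of Proposition \ref{prop}}

\paragraph{Part (i).}
Let $V_i'=V_i\I[V_i>n^{1/4}]$, so that $V_i\le n^{1/4}+V_i'$. Run Step 2 with $\rho=n^{1/4}$ and $b_i=1$. The extra term $\sum_iV_i'h_i^+$ is at most $\gamma\|\theta\|$, where $\gamma=\sum_iV_i'\|z_i\|$. So \eqref{self} holds with $\beta+\gamma$ in place of $\beta$. Splitting according to whether $\|z_i\|\le n^{1/8}$,
\[
\gamma\le n^{-1/8}\|V\|_2^2+\|V\|_2\Bigl(\sum_i\|z_i\|^2\,\I[\|z_i\|>n^{1/8}]\Bigr)^{1/2}=o_p(n),
\]
because $\|V\|_2^2=O_p(n)$ and $\E\|z_1\|^2<\infty$. The moment bounds of Step 3 give $\alpha,\beta=O_p(n^{3/4})$, and Cauchy--Schwarz gives $m=O_p(1)$. Hence $Q=o_p(n^2)$, and \eqref{cmse} implies $Z_t=o_p(n)$.

\medskip
In the two examples, $X_i$ takes values in $\{1,2,\dots\}$, $S_i=1$, treatment is assigned by an independent fair coin, and $Y_i(0)=0$.

\paragraph{Part (ii).}
For a sequence $s$ of signs, let
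\begin{gather*}
\Prb(X_i=x)=7\cdot8^{-x},\qquad \K_t(x,y)=5^x\,\I[x=y],\\
Y_i(1)=s_{X_i}2^{X_i},\qquad V_i=n2^{X_i}\Big/\sum_j2^{X_j}.
\end{gather*}
Then \eqref{ks} holds, since $\|g\|^2=\sum_x(4/5)^x$, $\E\K_t(X_i,X_i)=7\sum_x(5/8)^x$ and $\E V_i^2\le\E4^{X_i}=7$.

Take $n=8^r$. Consider the event that exactly one unit has $X_i=r$, that this unit is a control, and that $\sum_j2^{X_j}\le3n$. As $\E2^{X_i}=7/3$, its probability tends to $\frac72e^{-7}$. On this event the estimator does not involve $s_r$, while the coefficient of $s_r$ in $\tau_V$ is at least $4^r/(3n)=n^{-1/3}/3$. So the absolute error is at least $n^{-1/3}/3$ for one of the two values of $s_r$.

It follows that the average of $\Prb(|\hat\tau_{W^*}-\tau_V|\ge n^{-1/3}/3)$ over independent uniform signs has a positive lower limit as $r\to\infty$. By dominated convergence, there is a fixed $s$ for which this probability does not tend to zero.

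\paragraph{Part (iii).}
Let $p_x=\Prb(X_i=x)=1/\{x(x+1)\}$ and $\K_t(x,y)=\I[x=y]$. Let $Y_i(1)$ be standard normal and independent of everything else, so that $g=0$. Call the set of units sharing a value of $X$ a cell. Let $I$ be a largest cell containing exactly one treated unit, with ties broken by the value of $X$, and let $L=|I|$. If there is no such cell, put $L=0$ and $V_i=1$.

We first show that $L\to\infty$ in probability. Fix $\ell\ge1$. For $\sqrt n<x\le2\sqrt n$ we have $1/6\le np_x\le1$. By the multinomial formula, cell $x$ has $\ell$ units, exactly one of them treated, with probability
\[
q_x=(1+o(1))\,e^{-np_x}(np_x/2)^\ell/(\ell-1)!,
\]
and two distinct cells $x,y$ both do so with probability $(1+o(1))q_xq_y$. Both estimates are uniform over this range. The number $N$ of such cells therefore has $\E N\to\infty$ and $\operatorname{Var}N=o((\E N)^2)$, so $\Prb(L\ge\ell)\to1$.

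Now put $v_i=1+\sqrt{n/L}\;\I[i\in I]$ and $V_i=nv_i/\sum_jv_j$. Then $v_i/2\le V_i\le v_i$, so
\[
\sum_{i\in I}V_i\ge\sqrt{nL}/2,\qquad \|V\|_2^2\le4n .
\]
By exchangeability $\E V_i^2\le4$, and \eqref{ks} holds.

Apply Step 1 to the treated arm, where $f(x)=\sum_{i:X_i=x}(V_i-w_i)$. The cells carrying positive $w$-weight have total $w$-weight $n$ and total $V$-weight at most $n$. So some unit has $w_i>0$ and $f(X_i)\le0$, whence $c=\lambda w_i-f(X_i)>0$. For the treated unit $j$ of $I$, \eqref{foc} now gives
\[
\lambda w_j\ge f(X_j)\ge\sqrt{nL}/2-w_j .
\]
Given $H_{1:n}$, the variable $\sqrt n(\hat\tau_{W^*}-\tau_V)$ is centered normal with variance at least $w_j^2/n\ge L/\{4(1+\lambda)^2\}$. This tends to infinity in probability, so the error is not $O_p(1/\sqrt n)$. \qed

\end{document}
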